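# Condensation in Mean Field Neural Networks: Sharp threshold for feature learning and its exponential cost

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the high-dimensional limit of entropy-regularized empirical risk minimization for infinitely wide two-layer networks, at the output scale where feature learning sets in. We assume spherical inputs and weights, a bounded smooth activation with a mild nondegeneracy condition, squared loss, and a multi-index teacher with Gaussian noise. The sample size is $n=d^{\kappa+o(1)}$ for a non-integer $\kappa>1$, the output scale is $R\sim\theta n/d$, and the regularization is of order $R^2/n$.

The limiting test residual is the projection of the kernel residual onto an explicit convex set. The optimum therefore beats the kernel risk if and only if $\theta$ is below an explicit threshold. We also find the exact exponential rate of its log-Sobolev constant. For odd activations such as $\tanh$, this constant is exponentially small in $d$ throughout the feature learning phase. In that phase, mean field Langevin dynamics started from the uniform distribution does not beat the kernel risk for an exponentially long time. For single-index teachers we identify the exact exponent of the time at which it leaves the kernel solution.

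## 1 Introduction

Entropy regularization turns the training of a wide two-layer network into a strictly convex problem over probability measures. Oko et al. (2022) solved this problem through its $n$-dimensional Fenchel dual with linear outer-loop convergence. Nitanda et al. (2022) and Chizat (2022) proved linear convergence of mean field Langevin dynamics (MFLD).

Two questions determine what these guarantees are worth. The first is *when the optimum is better than a kernel predictor*. Oko et al. observed such an advantage in teacher-student experiments and suggested feature learning as its cause. The second is *whether the optimum can be reached*. The guarantees depend on a log-Sobolev constant whose general lower bound is exponentially small in the inverse regularization. Oko et al. asked whether structural assumptions improve it.

We answer both questions in a high-dimensional teacher-student model by solving the dual problem asymptotically. The optimum combines two mechanisms. Almost all neurons stay nearly orthogonal to the teacher and act as a kernel machine. A vanishing fraction, the *condensate*, aligns with the teacher when the reduction in loss pays for its entropy.

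**Our contribution.** Under the assumptions of Section 2, we prove the following (see Table 1).

- We compute the limiting test error and dual solution, and locate the transition between kernel behavior and feature learning at $R\sim\theta_c n/d$ (Theorem 1).
- The log-Sobolev constant of the optimum is $e^{-(\Delta_*+o(1))d}$ for an explicit $\Delta_*$. If the activation is odd or $\kappa>2$, feature learning forces $\Delta_*>0$ (Theorem 2).
- For odd activations, MFLD needs time $e^{\Theta(d)}$ to learn features, even at infinite width and even when the teacher is a single $\tanh$ neuron (Theorem 3).

| Work | Test error | Optimization |
|---|---|---|
| Oko et al. (2022); Chizat (2022) | – | upper bounds via a log-Sobolev constant |
| Mousavi-Hosseini et al. (2025) | sufficient sample size | upper bound exponential in effective dimension |
| Ghorbani et al. (2021) | exact, for kernels | – |
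| This work ($R\asymp n/d$) | exact, across the transition | exact log-Sobolev exponent; MFLD lower bound for odd activations |

Table 1: Comparison with existing results.

## 2 Preliminaries

Let $\nu$ be the uniform distribution on the unit sphere $\mathbb S\subset\mathbb R^d$. Fix $s\ge1$ and let $U\in\mathbb R^{d\times s}$ have orthonormal columns. We observe $n$ independent copies of
$$x\sim\mathrm{Unif}(\sqrt d\,\mathbb S),\qquad y=\varphi(z)+\varepsilon,\qquad z=U^\top x .$$
The noise $\varepsilon\sim N(0,\varsigma^2)$ is independent of $x$, and $\varsigma>0$. The link $\varphi$ is fixed and lies in $L^2(\gamma_s)$, where $\gamma_s$ is the standard Gaussian measure. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of this space, and $\langle a,b\rangle_n=n^{-1}\sum_ia_ib_i$.

A neuron is $h_w(x)=\sigma(w\cdot x)-\mathbb E_x\sigma(w\cdot x)$ with $w\in\mathbb S$. The subtracted constant vanishes for odd $\sigma$. The *overlap* of the neuron is $q=U^\top w$. The network and the objective are
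$$f_p(x)=R\int h_w(x)\,p(\mathrm dw),\qquad P(p)=\tfrac12\|y-f_p\|_n^2+\lambda\,\mathrm{KL}(p),\tag{1}$$
where $\mathrm{KL}(p)=\mathrm{KL}(p\|\nu)$. This is the objective of Oko et al., with a spherical reference measure in place of a Gaussian one. We denote the minimizer by $p^*$ and the excess risk by $\mathcal R(p)=\mathbb E_x(f_p(x)-\varphi(z))^2$.

Let $\hat\sigma_j$ be the coefficients of $\sigma$ in the orthonormal Hermite basis $(\mathrm{He}_j)$.

**Assumption 1.**

(A1) $\sigma$ is smooth, and $\sigma$ and its first three derivatives are bounded.

(A2) As $d\to\infty$, $\log n/\log d\to\kappa\in(1,\infty)\setminus\mathbb N$ and $Rd/n\to\theta\in(0,\infty)$. Moreover $\lambda=\rho R^2/n$ for a fixed $\rho>0$.

(A3) For every integer $1\le j<\kappa$, either $\hat\sigma_j\ne0$, or $\sigma$ is odd and $j$ is even.

Both $\tanh$ and $\mathrm{erf}$ satisfy (A1) and (A3). Dividing outputs and labels by $R$ turns (A2) into the regime $\lambda_2\asymp1/n$ discussed in Remark 1 of Oko et al. Replacing the entropy in (1) by its quadratic approximation gives kernel ridge regression with ridge $\rho$.

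## 3 The Dual Problem and Its Limit

### 3.1 Dual problem

Set $S=n/R^2\asymp d^2/n$, so that $S=o(d)$. Define
$$\bar P=P/\rho,\qquad \alpha(p)=\frac{y-f_p}{\rho}\in\mathbb R^n,\qquad V_\alpha(w)=\frac1R\sum_i\alpha_ih_w(x_i).$$
Completing the square gives, for all $p$ and $\alpha$,
$$\bar P(p)=\langle\alpha,y\rangle_n-\frac\rho2\|\alpha\|_n^2+\frac\rho2\|\alpha(p)-\alpha\|_n^2+\frac{\mathrm{KL}(p)-\mathbb E_pV_\alpha}{S}.\tag{2}$$
The last numerator is at least $-\log\int e^{V_\alpha}\mathrm d\nu$, which yields the dual objective of Oko et al. The optimality condition is $p^*\propto e^{V_{\alpha(p^*)}}\nu$.

### 3.2 The limit problem

Put
$$\ell=\lceil\kappa\rceil,\qquad J=\{1\le j<\kappa:\hat\sigma_j\neq0\},\qquad \xi=\sum_{j\ge\ell}\hat\sigma_j^2,\qquad A=\rho+\xi .$$
Let $\mathcal H\subset L^2(\gamma_s)$ consist of the functions with no Hermite component of degree in $J$, and let $r_0$ be the projection of $\varphi$ onto $\mathcal H$. Kernel regression learns only the low degrees (Ghorbani et al., 2021). We therefore call $r_0$ the *kernel residual* and $\|r_0\|^2$ the *kernel risk*.

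For $q$ in the open unit ball $\mathbb B\subset\mathbb R^s$, define
$$\psi_q(z)=\sum_{j\ge\ell}\hat\sigma_j|q|^j\,\mathrm{He}_j\!\left(\frac{q\cdot z}{|q|}\right),\qquad I(q)=-\tfrac12\log(1-|q|^2),\qquad u_r(q)=\frac{\langle r,\psi_q\rangle}{\theta A}.$$
Here $\psi_q$ is the high-degree part of an average neuron with overlap $q$, and $dI(q)$ is the entropy cost of that overlap. Since $\|\psi_q\|\le\sqrt\xi|q|^\ell$, we have $|u_r|\le C\|r\|I$. Finally, let
$$\mathcal K=\{r\in\mathcal H:u_r\le I\text{ on }\mathbb B\},\qquad r_*=\operatorname*{argmin}_{r\in\mathcal K}\|r-r_0\|,\qquad \theta_c=\sup_{q\ne0}\frac{\langle r_0,\psi_q\rangle_+}{A\,I(q)},$$
$$D(r)=\frac{\varsigma^2+\|r_0\|^2-\|r-r_0\|^2}{2A},\qquad \alpha^r_i=\frac{\varepsilon_i+r(z_i)}{A}.$$

## 4 Asymptotic Analysis

All limits are in probability as $d\to\infty$.

**Theorem 1** (The optimum). *Under Assumption 1,*

1. $\mathbb E_x\big(\varphi(z)-f_{p^*}(x)-r_*(z)\big)^2\to0$, *and hence* $\mathcal R(p^*)\to\|r_*\|^2$;
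2. $\bar P(p^*)\to D(r_*)$ *and* $\|\alpha(p^*)-\alpha^{r_*}\|_n\to0$;
3. $\sup_w\big|d^{-1}\log\frac{\mathrm dp^*}{\mathrm d\nu}(w)-u_{r_*}(U^\top w)\big|\to0$.

*The limiting risk equals the kernel risk if $\theta\ge\theta_c$, and is strictly smaller if $\theta<\theta_c$.*

The proof is in Appendix B. Part 3 shows that overlaps follow the landscape $\Phi_{r_*}$, where $\Phi_r=I-u_r$. Let $H_r(q)$ be the infimum, over paths in $\mathbb B$ from $0$ to $q$, of the maximum of $\Phi_r$ along the path. Define
$$\Delta_*=\sup_{q\in\mathbb B}\{H_{r_*}(q)-\Phi_{r_*}(q)\},\qquad \Delta_0=\inf\{H_{r_0}(q):\Phi_{r_0}(q)<0\}.$$
Let $c_{\rm LS}(p)$ be the largest $c$ such that $\mathrm{Ent}_p(F^2)\le\frac2c\mathbb E_p|\nabla F|^2$ for all smooth $F$.

**Theorem 2** (Log-Sobolev constant). *Under Assumption 1, $-d^{-1}\log c_{\rm LS}(p^*)\to\Delta_*$. If $\theta<\theta_c$, and either $\sigma$ is odd or $\kappa>2$, then $\Delta_*>0$.*

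**Remark 1.** The general Holley–Stroock bound is $c_{\rm LS}\ge e^{-O(R/\lambda)}$, and here $R/\lambda\sim d/(\rho\theta)$. Its exponent thus has the correct order whenever $\Delta_*>0$, although the inputs are isotropic and the teacher is low-dimensional.

A small log-Sobolev constant does not by itself show that a nonlinear dynamics is slow from a natural initialization. We therefore study MFLD directly. With $F_t=\mathrm dp_t/\mathrm d\nu$, it reads
$$\partial_tF_t=\Delta_{\mathbb S}F_t-\operatorname{div}\big(F_t\nabla V_{\alpha(p_t)}\big),\qquad F_0=1.\tag{3}$$
This is the Wasserstein gradient flow of $P$, with time rescaled by the polynomial factor $\lambda$.

**Theorem 3** (Time to learn features). *Suppose that Assumption 1 holds, $\sigma$ is odd, and $\theta<\theta_c$. There are constants $0<c_1<c_2$ with the following properties.*

1. *We have $\inf_{t\le e^{c_1d}}\mathcal R(p_t)\ge\|r_0\|^2-o(1)$. For each $a\in(0,c_1)$, uniformly in $t\in[e^{ad},e^{c_1d}]$,*
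$$\bar P(p_t)\to D(r_0)>D(r_*),\qquad\|\alpha(p_t)-\alpha^{r_0}\|_n\to0.$$
2. *For each $c>\Delta_0$ there is $\eta>0$ such that, with probability tending to one, $\|\alpha(p_t)-\alpha^{r_0}\|_n\ge\eta$ for some $t\in[e^{cd},2e^{cd}]$.*
3. *Uniformly in $t\ge e^{c_2d}$, $\mathcal R(p_t)\to\|r_*\|^2$.*
4. *If $s=1$, part 1 holds for every $c_1\in(0,\Delta_0)$. Thus $\Delta_0$ is the exact escape exponent.*

**Remark 2.** A linear component in the teacher does not help. The kernel mechanism fits it at negligible cost. The remaining residual attracts neurons through a potential of order $|q|^3$, which loses to the entropy $I(q)\sim|q|^2/2$ near the origin.

Theorems 2 and 3 are proved in Appendices C and D.

## 5 Additional Related Works

Chizat et al. (2019) identified the output scale as the parameter controlling lazy training. Woodworth et al. (2020) described the resulting transition for diagonal linear networks, and Chen et al. (2020) studied the kernel side for entropy-regularized networks. Suzuki et al. (2023), Mousavi-Hosseini et al. (2025) and Shang et al. (2026) study feature learning by MFLD and its limit. Erba et al. (2025) give sharp asymptotics for quadratic networks with weight decay.

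Using statistical physics, Rubin et al. (2024) predict first-order feature learning transitions for Langevin-trained networks. Montanari & Urbani (2025) analyze how the initial scale affects gradient flow. To our knowledge, the threshold and exponents above are new.

We borrow several tools. The Gram matrix estimates and the self-induced ridge $\xi$ come from Ghorbani et al. (2021). The quantity $\Delta_*$ is the critical depth of Holley et al. (1989), applied to a landscape that must first be derived. Entropic barriers near zero overlap appear in tensor PCA (Ben Arous et al., 2020). The product density in Appendix B.1 follows the high-temperature second moment method of Aizenman et al. (1987).

## 6 Examples

**A single-neuron teacher.** Let $s=1$ and $\varphi=\sigma=\tanh$. Then $r_0=\psi_1:=\lim_{q\to1}\psi_q$, and
$$\theta_c=\frac1{\rho+\xi}\,\sup_{0<q<1}\frac{\sum_{j>\kappa}\hat\sigma_j^2q^j}{-\frac12\log(1-q^2)}>0 .$$
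For every $q$ we have $\|r_*\|^2\le\langle r_*,r_0\rangle\le\theta AI(q)+\|r_0\|\|\psi_1-\psi_q\|$. The limiting risk of the optimum therefore tends to zero as $\theta\to0$. Yet for every fixed $\theta<\theta_c$, MFLD needs exponential time to improve on the kernel risk.

**Feature learning without a barrier.** Let $s=1$, $\kappa<2$, $\hat\sigma_2>0$ and $\varphi=\mathrm{He}_2$. Letting $q\to0$ shows that $\mathcal K$ lies in the half-space $\hat\sigma_2\langle r,\mathrm{He}_2\rangle\le\theta A/2$. The projection of $\mathrm{He}_2$ onto this half-space belongs to $\mathcal K$. Hence $\theta_c=2\hat\sigma_2/A$, and the limiting risk is $\min(1,\theta/\theta_c)^2$. Here $\Phi_{r_*}$ is convex, so $\Delta_*=0$. The condition "$\sigma$ odd or $\kappa>2$" in Theorem 2 cannot be dropped.

## 7 Conclusion

At output scale $n/d$, one convex projection determines whether the optimum learns features, what its test error is, and how small its log-Sobolev constant is. For odd activations, MFLD obtains the advantage over the kernel only after exponential time. Our results do not cover $R=O(1)$, integer $\kappa$, or the exact escape exponent for $s>1$. The lower bound concerns MFLD and does not exclude faster algorithms of other kinds.

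# Appendix

## A Auxiliary Results

Bounds involving the data hold with probability tending to one. Error terms are uniform in the quantified $p,w,t$. We use the Holley–Stroock, Bakry–Émery and Rothaus lemmas and hypercontractivity on the sphere (Bakry et al., 2014), together with $c_{\rm LS}(\nu)=d-1$. We also use the entropy inequalities
$$\mathbb E_pW\le \mathrm{KL}(p)+\log\int e^W\mathrm d\nu,\qquad p(E)\le\frac{\mathrm{KL}(p)+1}{\log(1/\nu(E))}.\tag{4}$$

Under $\nu$, the overlap has density proportional to $e^{-(d-s-2)I(q)}$. The density of $z$ is at most $C$ times the Gaussian density and converges to it pointwise. The law of large numbers therefore applies to products of two functions in $L^2(\gamma_s)$, with Gaussian limits.

**Spherical harmonics.** Let $N_j\sim d^j/j!$ be the dimension of the harmonics of degree $j$, and let $Q_j$ be the Gegenbauer polynomial with $Q_j(1)=1$. Expand $F(w\cdot x)=\sum_jF_{j,d}N_j^{1/2}Q_j(w\cdot x/\sqrt d)$. Then
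$$k_F(w\cdot w'):=\mathbb E_xF(w\cdot x)F(w'\cdot x)=\sum_jF_{j,d}^2Q_j(w\cdot w').$$
The $Q_j(w\cdot w')$ are orthogonal under $\nu\otimes\nu$, with squared norms $1/N_j$. Laplace's integral formula gives $|Q_j(t)|\le C_m(t^2+1/d)^{m/2}$ for all $j\ge m$. Also,
$$\sigma_{j,d}\to\hat\sigma_j,\qquad \sum_{j\ge\ell}\sigma_{j,d}^2\to\xi,\qquad\sum_jj(j+d-2)\sigma_{j,d}^2=\int|\nabla_w\sigma(w\cdot x)|^2\mathrm d\nu\le Cd.\tag{5}$$

By (A3), $h_w=h_w^<+h_w^>$, where the two parts have degrees in $J$ and degrees at least $\ell$, respectively. We split $f_p$ and $V_\alpha$ in the same way. For a harmonic $Y$ of degree $j\geq1$, the Funk–Hecke formula reads
$$\mathbb E_x[Y(x)h_w(x)]=\sigma_{j,d}N_j^{-1/2}Y(\sqrt d\,w).\tag{6}$$

Let $r$ be a fixed polynomial. The degree-$j$ harmonic component of $r(z)$ is a polynomial in $z$ of degree at most $j$ and parity $j$. It converges coefficientwise to the Hermite component of $r$. For $r\in\mathcal H$, let $r^{(d)}$ be $r$ with its harmonics of degree in $J$ removed, so that $r^{(d)}\to r$ coefficientwise. Define
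$$M_r(w)=\frac{n}{RA}\mathbb E_x[r(z)h_w^>(x)].$$
By (6), $M_r$ has $\nu$-mean zero, and for every fixed $m$,
$$|M_r-d\,u_r(q)|\le o(d)|q|^2+C,\qquad \|M_r\|_{L^m(\nu)}=O(d^{1-\ell/2})=o(\sqrt S).\tag{7}$$

**Gram matrices.** Let $\mathbf Y$ contain the values on the sample of an orthonormal basis of harmonics of degree less than $\kappa$. Ghorbani et al. (2021, Proposition 3 and the proof of Theorem 4) show that
$$\sup_{j\ge\ell}\big\|(Q_j(x_i\cdot x_{i'}/d))_{i,i'}-\mathrm{Id}\big\|_{\rm op}\to0,\qquad\|\mathbf Y^\top\mathbf Y/n-\mathrm{Id}\|_{\rm op}\to0.\tag{8}$$
In particular, $n^{-1}\sum_ix_ix_i^\top\to\mathrm{Id}$, and $\sup_{v\in\mathbb S}\|(v\cdot x)^{\ell-1}\|_n\le C$.

**Lemma 1.** *Fix $m$. Let $F$ be a bounded Lipschitz function of $(\varepsilon,v_1\cdot x,\dots,v_m\cdot x)$, multiplied by at most two of the $v_a\cdot x$. Uniformly in $v_1,\dots,v_m\in\mathbb S$, its empirical mean differs by $o(1)$ from its mean under $x\sim N(0,\mathrm{Id})$.*

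*Proof.* Without linear factors, apply Hoeffding's inequality on a $1/n$-net. The net has size $e^{O(d\log n)}=e^{o(n)}$, and fixed-dimensional marginals of $x$ converge to Gaussians.

For the linear factors, let $[t]_L$ denote $t$ clipped to $[-L,L]$. Since $(t-[t]_L)^2\le t^2-[t]_L^2$, the bounded case and (8) make $\sup_v\|v\cdot x-[v\cdot x]_L\|_n$ arbitrarily small for large $L$. Cauchy–Schwarz completes the proof. ∎

For $r\in\mathcal H$, approximate $\alpha^r$ in $L^2$ by bounded Lipschitz functions of $(\varepsilon,z)$. Lemma 1 then gives, for all $\alpha$,
$$\sup_w|V_\alpha/d-u_r(q)|\le C\|\alpha-\alpha^r\|_n+o(1).\tag{9}$$
For $s=1$ we have $\nabla h_w\cdot\nabla q=\sigma'(w\cdot x)(z-q\,w\cdot x)$, and the same argument gives
$$\sup_{w:|q|<1}|\nabla V_\alpha\cdot\nabla q/d-(1-q^2)u_r'(q)|\le C\|\alpha-\alpha^r\|_n+o(1).\tag{10}$$

**Lemma 2.** *If $\int W\mathrm d\nu=0$ and the Riemannian Hessian satisfies $\|\nabla^2W\|_{\rm op}\le d/4$, then*
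$$\log\int e^W\mathrm d\nu\le\frac Cd\int|\nabla W|^2\mathrm d\nu .$$

*Proof.* We follow Bobkov et al. (2017). Put $c=1/(d-1)$. The log-Sobolev inequality has two standard consequences. The first is $\int e^W\le\int e^{c|\nabla W|^2}$. The second is $\log\int e^{tg^2}\le t(1-2ct)^{-1}\int g^2$ for 1-Lipschitz $g$ and $0\le t<1/(2c)$. Take $g=4|\nabla W|/d$ and $t=cd^2/16$. ∎

## B The Optimum (Proof of Theorem 1)

### B.1 Primal upper bound

For a finitely supported measure $\mu=\sum_am_a\delta_{q_a}\ge0$ on $\mathbb B$, set
$$\mathcal V(\mu)=\frac{\varsigma^2+\|r_0-\sum_am_a\psi_{q_a}\|^2}{2A}+\theta\sum_am_aI(q_a).$$
The convex function $f\mapsto\inf\{\theta A\sum_am_aI(q_a):f=\sum_am_a\psi_{q_a}\}$ on $\mathcal H$ has the convex indicator of $\mathcal K$ as its conjugate. Fenchel duality therefore gives
$$\inf_\mu\mathcal V(\mu)=\max_{r\in\mathcal K}D(r)=D(r_*).\tag{11}$$

**Proposition 1.** *For each $\mu$ and small $\delta>0$, there are a data-dependent $p$ and a random variable $T\ge0$ such that*
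$$\bar P(p)\le T+o(1),\qquad\limsup\mathbb ET\le\mathcal V(\mu)+O(\delta).$$
*If $\mu=0$, we also have $\int(\mathrm dp/\mathrm d\nu)^2\mathrm d\nu\le e^{\delta d}$.*

*Proof.* Put $r=r_0-\sum_am_a\psi_{q_a}$. We build $p$ as a mixture of three parts and bound its entropy by convexity.

*The condensate.* Give weight $m_a/R$ to $\nu$ conditioned on $|q-q_a|\le1/d$. This component contributes $\theta m_aI(q_a)+o(1)$ to $\mathrm{KL}/S$. Up to $o(1)$ in $L^2$, its output is
$$m_a\Big(\mathbb E_{G\sim N(0,1)}\,\sigma\big(q_a\cdot z+\sqrt{1-|q_a|^2}\,G\big)-\hat\sigma_0\Big).$$
These outputs sum to $\varphi-r-\pi$, where $\pi$ is a fixed polynomial with Hermite degrees in $J$.

*The low degrees.* If $\kappa<2$, then $\pi$ is linear. Add one more atom with $|q|=\delta$ and $m=O(1/\delta)$, chosen so that the linear part of its output is $\pi$. Its cost and its higher-degree output are $O(\delta)$.

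If $\kappa>2$, let $\pi_{j,d}$ be the harmonic components of $\pi$, and put
$$v=R^{-1}\sum_{j\in J}N_j^{1/2}\sigma_{j,d}^{-1}\,\pi_{j,d}(\sqrt d\,q).$$
On $\{|q|\le d^{-1/2}\log d\}$ we have $|v|\le d^{(\ell-1)/2+o(1)}/R=o(1)$. Give weight $\delta$ to the density proportional to $1+v/\delta$ on this set. The cutoff causes superpolynomially small errors. By (6) the output is $\pi+o(1)$. Since KL is at most the $\chi^2$-divergence, the entropy contribution is $O(d^{\ell-1}/(\delta R^2))=o(S)$.

*The bulk.* The remaining weight is $1-O(\delta)$. We use it to produce approximately $\xi\alpha_i^r$ at $x_i$.

Let $\omega$ and $\chi_i$ be the components of $w$ and $x_i$ orthogonal to $U$, rescaled to norms $1$ and $\sqrt{d-s}$. The $\chi_i$ are uniform and independent of the $(z_i,\varepsilon_i)$, on which we condition. Harmonic expansions in this step are in dimension $d-s$.

Choose a bounded function $\alpha'$ of $(\varepsilon,z)$ within $\delta$ of $\alpha^r$ in $L^2$. Choose $\zeta$, bounded uniformly in $d$, that is orthogonal to polynomials of degree below $\ell$ under the law of $\omega\cdot\chi_i$ and is within $\delta$ of $\sum_{j\ge\ell}\hat\sigma_j\mathrm{He}_j$ in $L^2$. To obtain it, truncate that function and correct its first $\ell$ moments with truncated Hermite polynomials. Set
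$$a_i=\alpha'_i/R,\qquad L(\omega)=\prod_i\big(1+a_i\zeta(\omega\cdot\chi_i)\big),\qquad Z=\int L\,\mathrm d\nu .$$
The bulk has density $L/Z$.

For independent uniform $\omega,\omega'$, write $\tau=\omega\cdot\omega'$ and $\Lambda=(\tau^2+1/d)^{1/2}$. We have $|k_\zeta(\tau)|\le C\Lambda^\ell$ and $\sum_ia_i^2\le CS=o(d)$. Also $\mathbb E[\Lambda^me^{CS\Lambda^2}]=O(d^{-m/2})$. Since $\mathbb EZ=1$ and $\mathbb EZ^2=\mathbb E\prod_i(1+a_i^2k_\zeta(\tau))\to1$, we get $Z\to1$.

Averaging $h_w(x_i)$ over $q$ gives $\sigma_i(\omega\cdot\chi_i)$. The function $\sigma_i$ is bounded and centered, and it converges locally uniformly to $\sigma-\hat\sigma_0$ for bounded $z_i$. Let $L_{-i}$ omit the $i$-th factor. Then
$$\int h_w(x_i)L\,\mathrm d\nu=X_i+a_iX_i',$$
$$X_i=\int\sigma_i(\omega\cdot\chi_i)L_{-i}\,\mathrm d\nu,\qquad X_i'=\int(\sigma_i\zeta)(\omega\cdot\chi_i)L_{-i}\,\mathrm d\nu .$$

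Expand the product in $\mathbb EX_i^2=\mathbb E[k_{\sigma_i}\prod_{j\ne i}(1+a_j^2k_\zeta)]$. The constant term vanishes, and the linear term is $O(Sd^{-\ell})$ by orthogonality. The rest is $O(S^2d^{-\ell-1/2})$, because $|k_{\sigma_i}|\le C\Lambda$. Hence
$$R^2\,\mathbb EX_i^2=O(nd^{-\ell}+d^{3/2-\ell})=o(1).$$
Next, $X_i'$ has mean $\beta_i=\mathbb E(\sigma_i\zeta)(\omega\cdot\chi_i)$. Its variance is $o(1)$, since $k_{\sigma_i\zeta}=\beta_i^2+O(\Lambda)$. For bounded $z_i$ we have $\beta_i=\xi+O(\delta)+o(1)$. The bulk output is thus within $O(\delta)+o(1)$ of $\xi\alpha^r$ in $\|\cdot\|_n$. So the residual of the whole mixture is within $O(\delta)+o(1)$ of $\rho\alpha^r$.

Finally, $\mathrm{KL}(L\nu/Z)\le Z^{-1}\int(L\log L-L+1)\,\mathrm d\nu$. This integral is nonnegative, and its expectation is
$$\sum_i\mathbb E(1+a_i\zeta)\log(1+a_i\zeta)=\tfrac S2\big(\xi\,\mathbb E(\alpha^r_1)^2+O(\delta)+o(1)\big).$$
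Adding the loss $\frac\rho2\mathbb E(\alpha_1^r)^2$ and the condensate cost gives $\mathcal V(\mu)+O(\delta)$. The last claim follows from $\mathbb E\int L^2\le e^{CS}=e^{o(d)}$, and from $I(q)<\delta$ when $|q|=\delta$ is small. ∎

### B.2 Dual lower bound

We allow a restriction on the overlaps, which Appendix D needs.

**Proposition 2.** *Let $r,r'\in\mathcal H$ differ by a polynomial, and suppose that $u_{r'}\le I$ on a Borel set $B\subset\mathbb B$. Fix $c,C>0$. Uniformly over $p$ with $\bar P(p)\le C$ and $p(q\notin B)\le e^{-cd}$,*
$$\bar P(p)\ge D(r)+\frac\rho2\|\alpha(p)-\alpha^r\|_n^2+\frac1A\mathbb E_x[(r'-r)(z)f_p^>(x)]-o(1).$$

*Proof.* Conditioning $p$ on $\{q\in B\}$ changes its outputs, and increases its entropy, by at most exponentially small amounts. So assume that $p$ is supported there.

By $|u_g|\le C\|g\|I$, truncating and slightly shrinking $r'$ gives an arbitrarily close polynomial with $u_{r'}\le(1-\delta)I$ on $B$, for some $\delta>0$. Keeping $r'-r$ fixed, it suffices to treat this case.

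Let $\alpha_i=(\varepsilon_i+r^{(d)}(z_i))/A$ and $v=\xi(\varsigma^2+\|r\|^2)/A^2$. Put $W=V_\alpha^>+M_{r'-r}$, so that $\mathbb EW=M_{r'}$.

*Step 1: for fixed $1<t<1+\delta/2$,*
$$\log\int_{q\in B}e^{tW}\mathrm d\nu\le(t^2v/2+o(1))S.\tag{12}$$

Truncate the $\alpha_i$ at a large power of $\log d$. This changes no sample with high probability, and changes moments by superpolynomially small amounts. Each summand $Y=t\alpha_ih_w^>(x_i)/R$ then satisfies $|Y|\le o(1)(1+(w\cdot x_i)^2)$. Hence $\mathbb E|Y|^3e^{|Y|}=O(R^{-3})$. By independence,
$$\log\mathbb Ee^{tW(w)}\le tM_{r'}(w)+\tfrac12t^2S\,\mathbb E[\alpha_1^2h_w^>(x_1)^2]+o(S).$$
The last expectation is bounded, and it tends to $v$ as $d\to\infty$ and $q\to0$. For $q$ bounded away from zero, its contribution is $O(S)=o(d)I(q)$.

We have $t(1-\delta)\le1-\delta/2$ and $\int e^{(1-\delta/4)dI}\mathrm d\nu=O(1)$. Together with (7), this gives
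$$\mathbb E\int_{q\in B}e^{tW}\mathrm d\nu\le Ce^{(t^2v/2+o(1))S}.\tag{13}$$
If $\kappa<2$, then $S\to\infty$, and Markov's inequality proves (12).

If $\kappa>2$, then $S\to0$. Since $1+x+x^2/2>0$,
$$\int_{q\in B}e^{tW}\le\int\big(1+tW+\tfrac12t^2W^2\big)+C\int_{q\in B}|W|^3(1+e^{tW}).$$
Here $\int W=0$, and $\int W^2=(v+o(1))S$ by (5), (7) and (8). Rosenthal's inequality and (7) give $\mathbb E\int|W|^m=O(S^{m/2})$ for every fixed $m\ge2$. By Hölder's inequality and (13) with a slightly larger $t$, the last term has expectation $O(S^{3/2})$. This proves (12).

*Step 2: removing the low degrees.* Let $b$ be the projection of $\alpha$ onto the sample values of the harmonics with degrees in $J$. These harmonics are uncorrelated with $\alpha_i$, and the sum of their squares is a constant of order at most $d^{\ell-1}$. So (8) gives $\|b\|_n^2=O_P(d^{\ell-1}/n)$. We claim that, for each fixed real $L$,
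$$\log\int e^{LV_b^>}\mathrm d\nu=o(S).\tag{14}$$

Suppose $\kappa>2$. The second derivative of $h_w^>(x)$ along a geodesic with unit velocity $e$ is at most $C(1+|w\cdot x|+|e\cdot x|)^{\ell-1}$ in absolute value. By (8), $\|\nabla^2V_b^>\|_{\rm op}\le Cd\|b\|_n=o(d)$. By (5) and (8), $\int|\nabla V_b^>|^2\le CdS\|b\|_n^2$. Lemma 2 gives (14).

Suppose $\kappa<2$. Then $b_i=\beta\cdot x_i$ with $|\beta|^2=O_P(d/n)$. The derivative of $V_b^>$ in a unit direction $e\perp w$ is
$$\frac1R\sum_i(\beta\cdot x_i)(e\cdot x_i)\big(\sigma'(w\cdot x_i)-\sigma_{1,d}\big).$$
The Gaussian mean of each summand is $o(|\beta|)$. By Lemma 1, $V_b^>$ is $o(d|\beta|)$-Lipschitz. Concentration on the sphere bounds the left side of (14) by $o(d|\beta|^2)=o(S)$.

*Step 3: conclusion.* We have $V_{\alpha-b}+M_{r'-r}=W-V_b^>$. Apply Hölder's inequality with (12) and (14), and let $t\downarrow1$. The entropy inequality on $\{q\in B\}$ gives
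$$\mathrm{KL}(p)-\mathbb E_pV_{\alpha-b}\ge\mathbb E_pM_{r'-r}-(v/2+o(1))S .$$
Moreover, $\mathbb E_pM_{r'-r}=(S/A)\,\mathbb E_x[(r'-r)f_p^>]$ and $\|\alpha-b-\alpha^r\|_n\to0$. Insert $\alpha-b$ into (2). The law of large numbers gives $\langle\alpha^r,y\rangle_n-\frac\rho2\|\alpha^r\|_n^2-\frac v2\to D(r)$, as required. ∎

### B.3 Completion of the proof

We use an elementary consequence of Markov's inequality.

(M) Suppose $X\ge v-o(1)$. Suppose also that, for every $\delta>0$, $X\le T_\delta+o(1)$ with $T_\delta\ge0$ and $\limsup\mathbb ET_\delta\le v+\delta$. Then $X\to v$.

Apply Proposition 2 with $r=r'=r_*$ and $B=\mathbb B$, noting that $\bar P(p^*)\le\bar P(\nu)\le C$. Together with Proposition 1, (11) and (M), this proves part 2. Part 3 follows from (9): the normalizing constant is $e^{o(d)}$, because $\max(u_{r_*}-I)=0$.

*Convergence at a test point.* Consider $n+1$ samples, with the same $R$ and $\rho$. Let $f$ be the optimal predictor and $g_i=y_i-f(x_i)$. Let $f^{-i}$ be optimal when the $i$-th loss is deleted. It is exactly the estimator (1) on the other $n$ samples.

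On the segment from the full minimizer to the deleted one, the deleted objective does not increase. The $i$-th loss must therefore have nonnegative initial derivative, which gives
$$g_i\,(y_i-f^{-i}(x_i))\ge g_i^2 .$$
Write $e_i=\varepsilon_i+r_*(z_i)$ and $y_i-f^{-i}(x_i)=e_i+\Xi_i$. By part 2 and the bounded density of $e_i$, we have $g_ie_i>0$ for all but $o(n)$ indices. Exchangeability gives $\mathbb P(e_1(e_1+\Xi_1)<0)\to0$.

The Gaussian variable $\varepsilon_1$ is independent of $(\Xi_1,z_1)$. On $\{|r_*(z_1)|\le M\}$, the conditional probability of this event is thus at least $c_M\min(1,|\Xi_1|)$. Hence $\Xi_1\to0$. In other words, $\varphi(z)-r_*(z)-f_{p^*}(x)\to0$ in probability at a fresh point.

*Uniform integrability.* Fix $m\in(2,2\ell/\kappa)$ with conjugate exponent $m'$, and let $b(x)$ satisfy $\|b\|_{L^{m'}}=1$. Projection onto degree $j$ has norm $N_j^{1/2}$ from $L^1$ to $L^2$. By interpolation, the harmonic components of $b$ obey $\|b_j\|_{L^2}^2/N_j\le N_j^{-2/m}$.

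For a small constant $c$, Hölder's inequality shows that $W=c(n/R)\mathbb E_x[b\,h_w^>]$ satisfies the hypotheses of Lemma 2. By (5) and (6),
$$\log\int e^W\mathrm d\nu\le CSn\,d^{-2\ell/m}=o(S).$$
Since $\mathrm{KL}(p^*)\le CS$ and $\mathbb E_{p^*}W=cS\,\mathbb E_x[bf_{p^*}^>]$, inequality (4) yields $\|f_{p^*}^>\|_{L^m}\le C$.

It follows that $f_{p^*}^<(x)$ is bounded in probability. It is a polynomial of bounded degree, so hypercontractivity and the Paley–Zygmund inequality give $\|f_{p^*}^<\|_{L^m}=O_P(1)$. Convergence at a test point therefore upgrades to convergence in $L^2$, proving part 1.

Finally, $r_0\in\mathcal K$ exactly when $\theta\ge\theta_c$. Since $0\in\mathcal K$, we have $\|r_*\|^2\le\|r_0\|^2-\|r_0-r_*\|^2$. This proves the last assertion. ∎

## C Log-Sobolev Constant (Proof of Theorem 2)

We identify a subset of $\mathbb B$ with its preimage in $\mathbb S$.

**Lemma 3.** *Fix $r\in\mathcal H$ and $\eta>0$. There is a finite cover of $\mathbb B$ by open cells, on each of which $u_r$ oscillates by at most $\eta$, with the following property. Suppose that $|V-d\,u_r(q)|\le\eta d$. Put $\pi=e^V\nu$ and $\mathcal E(F)=\int|\nabla F|^2\mathrm d\pi$, and let $F_B$ be the $\pi$-average of $F$ on a cell $B$. For large $d$,*

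1. $\int_B(F-F_B)^2\mathrm d\pi\le e^{4\eta d}\mathcal E(F)$;
2. *if a path with $\Phi_r\le H$ joins $B$ to $B'$, then* $(F_B-F_{B'})^2\le e^{(H+6\eta)d}\mathcal E(F)$.

*Proof.* Identify $\mathbb B$ with a hemisphere through $q\mapsto(q,\sqrt{1-|q|^2})$. The function $u_r$ extends continuously to the boundary. Take as cells small geodesic balls intersected with the hemisphere; they are convex.

In the coordinates $(q,\omega)$, the measure $\nu$ is proportional to the product of $e^{-(d-s-1)I}\mathrm{vol}$ and a uniform measure. The Dirichlet form dominates the product form, and $\nabla^2I\succeq\mathrm{Id}$ on the hemisphere. By the Bakry–Émery criterion and tensorization, $\nu$ restricted to a cell has spectral gap at least one. Since $V$ oscillates by at most $3\eta d$ there, part 1 follows.

Follow the path by a chain of boundedly many cells whose consecutive intersections meet the path. By Laplace's method, each intersection has $\pi$-mass at least $e^{-(H+\eta+o(1))d}$. Compare consecutive averages on these intersections using part 1. This gives part 2. ∎

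Write $\Phi=\Phi_{r_*}\ge0$ and $H=H_{r_*}$. Let $c_{\rm P}$ be the spectral gap of $p^*$.

*Lower bound on the gap.* By Theorem 1, Lemma 3 applies with $\pi=p^*$. Fix a cell $B_0\ni0$. Each cell $B$ has mass at most $e^{-(\inf_B\Phi-\eta)d}$. It is joined to $B_0$ by a path of height at most $\inf_B\Phi+\Delta_*+2\eta$. Hence
$$\mathrm{Var}_{p^*}F\le\sum_B\int_B(F-F_{B_0})^2\mathrm dp^*\le e^{(\Delta_*+10\eta)d}\mathcal E(F).$$

*Upper bound on the gap.* If $\Delta_*=0$, test with a coordinate of $q$. Its variance is $e^{-o(d)}$, by continuity of $\Phi$ at zero.

Otherwise, choose $q_0$ with $H(q_0)-\Phi(q_0)>\Delta_*-\eta>2\eta$. Let $O$ be the component of $\{\Phi<H(q_0)-\eta\}$ containing $q_0$. The origin lies in a different component. Take a smooth $F(q)$ supported in $O$ and equal to one on $O\cap\{\Phi\le H(q_0)-2\eta\}$. Then
$$\mathrm{Var}_{p^*}F\ge e^{-(\Phi(q_0)+o(1))d},\qquad\mathcal E(F)\le e^{-(H(q_0)-2\eta-o(1))d}.$$
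Letting $\eta\to0$ in the two bounds gives $c_{\rm P}=e^{-(\Delta_*+o(1))d}$.

*From the gap to $c_{\rm LS}$.* Write $p^*=e^V\nu$, where $|V|,|\nabla V|\le Cd$. The log-Sobolev inequality for $\nu$, applied to $Fe^{V/2}$, gives
$$\mathrm{Ent}_{p^*}(F^2)\le C\mathcal E(F)+Cd\,\mathbb E_{p^*}F^2 .$$
Rothaus' lemma yields $c_{\rm LS}^{-1}\le C(1+d/c_{\rm P})$. Since $c_{\rm LS}\le c_{\rm P}$, the two exponents agree.

*Positivity.* If $\sigma$ is odd or $\kappa>2$, then $|u_{r_*}|\le C|q|^3$. So $\Phi>0$ on a punctured neighborhood of zero. Suppose that $\Phi$ has no other zero. Since $I\to\infty$ at the boundary, compactness gives $u_{r_*}\le(1-\delta)I$ for some $\delta>0$. Then $r_*$ is interior to $\mathcal K$ in $\mathcal H$, which forces $r_*=r_0$ and contradicts $\theta<\theta_c$. Thus $\Phi(q_0)=0$ for some $q_0\neq0$, and $\Delta_*\ge H(q_0)>0$. ∎

## D Mean Field Langevin Dynamics (Proof of Theorem 3)

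Write $V_t=V_{\alpha(p_t)}$ and $\mathcal I_t=\mathbb E_{p_t}|\nabla\log F_t-\nabla V_t|^2$. Equation (3) has a smooth positive solution, and $\frac{\mathrm d}{\mathrm dt}\bar P(p_t)=-\mathcal I_t/S$. Since $\bar P(\nu)\le C$,
$$\|\alpha(p_t)\|_n\le C,\qquad |V_t|,|\nabla V_t|\le Cd,\qquad \mathrm{KL}(p_t)+\int_0^\infty\mathcal I_{t'}\,\mathrm dt'\le CS=o(d).\tag{15}$$
Decompose $V_t=\beta_t\cdot w+\tilde V_t$, where $\tilde V_t$ uses the activation $\tilde\sigma(t)=\sigma(t)-\hat\sigma_1t$. As $\sigma$ is odd, $\tilde\sigma$ has only Hermite degrees at least three.

### D.1 Flatness of the potential

The next lemma is uniform in the dual vector, so it applies along the whole trajectory.

**Lemma 4.** *There is $C_0$ such that, for every fixed $\tau\in(0,1)$ and all $\alpha$ with $\|\alpha\|_n\le C$, each of the sets*
$$\{\tilde V_\alpha>C_0\tau^{5/4}d\},\qquad\{\tilde V_\alpha<-C_0\tau^{5/4}d\},\qquad\{|\nabla\tilde V_\alpha|>C_0\tau^{3/4}d\}$$
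*has $\nu$-measure at most $e^{-\tau d}$.*

*Proof.* Suppose that one of the sets, $E$, is larger. Draw $w,w'$ independently from $\nu$ conditioned on $E$. For a projection $\Pi$ of rank $m$ we have $\int e^{d|\Pi w|^2/4}\mathrm d\nu\le2^{m/2}$. So (4) gives $\mathbb E|\Pi w|^2\le C(\tau+m/d)$.

The largest $\lceil\tau d\rceil$ eigenvalues of $\mathbb Eww^\top$ thus sum to at most $C\tau$, and each remaining one is at most $C/d$. For large $d$ this gives $\mathbb E(w\cdot w')^2\le C\tau^2$. Also $|w\cdot w'|\le2\sqrt\tau$ except with exponentially small probability. Hence $\mathbb E|w\cdot w'|^3\le C\tau^{5/2}$.

Let $k(t)=\sum_{j\ge3}\hat\sigma_j^2t^j$. For Gaussian $x$, the functions $\tilde\sigma(w\cdot x)$ and $\tilde\sigma(w'\cdot x)$ have inner product $k(w\cdot w')$. Its mean is $O(\tau^{5/2})$.

For the third set, let $e,e'$ be the unit gradient directions at $w,w'$. The functions $\tilde\sigma'(w\cdot x)\,e\cdot x$ and $\tilde\sigma'(w'\cdot x)\,e'\cdot x$ have inner product
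$$k'(w\cdot w')\,e\cdot e'+k''(w\cdot w')(e\cdot w')(e'\cdot w).$$
We have $|k'(t)|\le Ct^2$, $|k''(t)|\le C|t|$ and $\mathbb E(e\cdot w')^2\le C\tau$. By Cauchy–Schwarz, the mean of this inner product is $O(\tau^{3/2})$.

Averaging over independent draws, we find $\lceil\tau^{-3}\rceil$ points of $E$ whose associated functions have an average of Gaussian norm $O(\tau^{5/4})$, or $O(\tau^{3/4})$ for the third set. Lemma 1 gives the same bound on the empirical norm. By the definition of $E$, however, the empirical inner product of this average with $\alpha$ has absolute value at least $(Rd/n)C_0\tau^{5/4}$, respectively $(Rd/n)C_0\tau^{3/4}$. This contradicts Cauchy–Schwarz for large $C_0$. ∎

We record two consequences. First, there is $b_0>0$ such that every probability measure $m$ with $\mathrm dm/\mathrm d\nu\le4e^{2b_0d}$ satisfies
$$\mathbb E_m|\nabla\tilde V_t|^2\le\tfrac d{16}\mathrm{KL}(m)+o(d^2).\tag{16}$$
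Indeed, choose $\tau_0<1$ with $16C_0^2\tau_0^{1/2}\le1/2$. Applying Lemma 4 at any fixed number of levels $2^{-i}\tau_0$ gives
$$\int\exp\Big(\frac{16}d\min\{|\nabla\tilde V_t|^2,C_0^2\tau_0^{3/2}d^2\}\Big)\mathrm d\nu=e^{o(d)}.$$
Now use (4). With $b_0=\tau_0/4$, the set where the gradient is truncated has exponentially small $m$-measure.

Second, the linear part obeys
$$|\beta_t|\le2\sqrt{\mathcal I_t}+o(d).\tag{17}$$
To see this, put $e=\beta_t/|\beta_t|$ and integrate by parts:
$$\mathbb E_{p_t}\big[\nabla(e\cdot w)\cdot(\nabla V_t-\nabla\log F_t)\big]=|\beta_t|\big(1-\mathbb E_{p_t}(e\cdot w)^2\big)+\mathbb E_{p_t}[e\cdot\nabla\tilde V_t]-(d-1)\mathbb E_{p_t}[e\cdot w].$$
The left side is at most $\sqrt{\mathcal I_t}$. Since $\mathrm{KL}(p_t)=o(d)$, Lemma 4 and (4) give $\mathbb E_{p_t}|\nabla\tilde V_t|=o(d)$ and $\mathbb E_{p_t}(e\cdot w)^2=o(1)$. This proves (17).

### D.2 Confinement and relaxation

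**Lemma 5.** *For each fixed $b\in(0,b_0)$, all $t\ge0$ and all Borel sets $E$,*
$$p_t(E)\le e^{bd}\nu(E)+(1+t)e^{-bd+o(d)}.$$

*Proof.* Let $K=e^{bd}$ and $\bar F=\min(F_t,K)$. Let $\Gamma(u)=u^2$ for $u\le K$, and $\Gamma(u)=2Ku-K^2$ otherwise. Integration by parts gives
$$\frac{\mathrm d}{\mathrm dt}\int\Gamma(F_t)\,\mathrm d\nu\le-\int|\nabla\bar F|^2\mathrm d\nu+\int\bar F^2|\nabla V_t|^2\mathrm d\nu .$$

Put $N=\int\bar F^2\mathrm d\nu$ and $m=\bar F^2\nu/N$. By (4) and (15), $p_t(F_t>K)=o(1)$. So $N\ge1/4$, and (16) applies to $m$. Jensen's inequality and $\int\bar F\le1$ give $\mathrm{KL}(m)\ge\log N$. The log-Sobolev inequality gives $\int|\nabla\bar F|^2\ge\frac{d-1}2N\,\mathrm{KL}(m)$.

By (16) and (17), the derivative is therefore at most
$$N\big(-\tfrac d4\log N+C\mathcal I_t+o(d^2)\big)\le C\mathcal I_t\int\Gamma(F_t)\,\mathrm d\nu+e^{o(d)}.$$
Grönwall's lemma and (15) yield $\int\Gamma(F_t)\,\mathrm d\nu\le(1+t)e^{o(d)}$. Since $\Gamma(u)\ge Ku$ for $u>K$, the claim follows. ∎

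In particular, for every $\delta>0$ there is $c(\delta)>0$ such that
$$p_t(|q|>\delta)\le e^{-c(\delta)d}\qquad\text{for all }t\le e^{c(\delta)d}.\tag{18}$$

**Lemma 6.** *For every $a>0$, $\bar P(p_{e^{ad}})\le D(r_0)+o(1)$.*

*Proof.* By monotonicity we may take $a$ small. Let $\mathcal Q$ be the set of $p$ with $\int(\mathrm dp/\mathrm d\nu)^2\mathrm d\nu\le e^{ad}$. Since $|u_{r_0}|\le C|q|^3$, there is a ball around zero on which $u_{r_0}\le I$. For small $a$, Cauchy–Schwarz shows that members of $\mathcal Q$ have exponentially small mass outside this ball. Propositions 1 and 2 and (M) give
$$\inf_{\mathcal Q}\bar P\to\mathcal V(0)=D(r_0).$$

By (15), some $t\le e^{ad}$ has $\mathcal I_t\le CSe^{-ad}$. Apply Lemma 4 with $\tau=8a$, together with (17). For some $\delta=O(a^{5/4})$, the set $E=\{|V_t|>\delta d\}$ has $\nu(E)\le2e^{-8ad}$. Lemma 5 with $b=3a$ gives $p_t(E)\le e^{-2ad+o(d)}$. Every member of $\mathcal Q$ also gives $E$ exponentially small mass.

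Let $\bar V$ be $V_t$ clipped to $[-\delta d,\delta d]$, and let $\bar p\propto e^{\bar V}\nu$. The Fisher information of $p_t$ relative to $\bar p$ is at most $2\mathcal I_t+Cd^2p_t(E)$. By the Holley–Stroock lemma,
$$\mathrm{KL}(p_t\|\bar p)\le e^{(2\delta-a+o(1))d}.$$
This is exponentially small for small $a$.

Thus $p_t$ minimizes $\mathrm{KL}(p)-\mathbb E_p\bar V$ up to an exponentially small error. On $\mathcal Q\cup\{p_t\}$, we can replace $\bar V$ by $V_t$ at exponentially small cost. Identity (2) with $\alpha=\alpha(p_t)$ now gives $\bar P(p_t)\le\inf_{\mathcal Q}\bar P+o(1)$. ∎

### D.3 Completion of the proof

**Part 1.** Choose $\delta$ with $u_{r_0}\le I$ on $B=\{|q|\le\delta\}$, and set $c_1=c(\delta)$. Let $g\in\mathcal H$ be a polynomial and let $\epsilon\ge0$. Apply Proposition 2 with $r'=r_0$ and $r=r_0-\epsilon g$. By (18) and Lemma 6, uniformly on $[e^{ad},e^{c_1d}]$,
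$$D(r_0)+o(1)\ge\bar P(p_t)\ge D(r_0)-\frac{\epsilon^2\|g\|^2}{2A}+\frac\rho2\|\alpha(p_t)-\alpha^r\|_n^2+\frac\epsilon A\mathbb E_x[gf_{p_t}^>]-o(1).\tag{19}$$
Taking $\epsilon=0$ proves the two limits. Letting $\epsilon\downarrow0$ gives $\mathbb E_x[gf_{p_t}^>]\le o(1)$ on this interval.

For earlier times, fix a large $L$. We have $u_{Lg}\le I$ on a small ball $\{|q|\le\delta'\}$. Choose $a<\min\{c_1,c(\delta')\}$. Proposition 2 with $r=0$ and $r'=Lg$ gives $\mathbb E_x[gf_{p_t}^>]\le C/L+o(1)$ for $t\le e^{ad}$. Hence $\mathbb E_x[gf_{p_t}^>]\le o(1)$ on all of $[0,e^{c_1d}]$.

Since $g^{(d)}$ is orthogonal to $f_{p_t}^<$,
$$\mathbb E_x[g^{(d)}(\varphi-f_{p_t})]\ge\langle g,r_0\rangle-o(1).$$
Apply Cauchy–Schwarz and let $g\to r_0$ to obtain the risk bound.

**Part 2.** Choose $q_1$ with $\Phi_{r_0}(q_1)=-\gamma<0$ that is joined to zero by a path of height $H<c$. Fix $\eta'>0$ with $9\eta'<\min(\gamma,c-H)$. By (15), some $t\in[e^{cd},2e^{cd}]$ has $\mathcal I_t\le CSe^{-cd}$.

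Suppose that $\|\alpha(p_t)-\alpha^{r_0}\|_n<\eta$. For small enough $\eta$, (9) lets us apply Lemma 3 with tolerance $\eta'$ to $\pi=e^{V_t}\nu$. Take $F=(\mathrm dp_t/\mathrm d\pi)^{1/2}$, so that $\mathcal E(F)=\mathcal I_t/4$. Let $B_0\ni0$ and $B_1\ni q_1$ be cells.

We have $p_t(B_0)\ge1/2$ by (4), and $\pi(B_0)\le e^{2\eta'd}$. Part 1 of Lemma 3 gives $F_{B_0}^2\ge e^{-2\eta'd}/4$. Part 2 then gives $F_{B_1}\ge F_{B_0}/2$. Consequently
$$p_t(B_1)\ge F_{B_1}^2\pi(B_1)\ge e^{(\gamma-3\eta'-o(1))d}>1,$$
a contradiction.

**Part 3.** This is the argument of Nitanda et al. (2022) and Chizat (2022). Let $\pi_t\propto e^{V_t}\nu$. Identity (2) implies
$$\mathrm{KL}(p_t\|p^*)\le S\big(\bar P(p_t)-\bar P(p^*)\big)\le\mathrm{KL}(p_t\|\pi_t).$$
By (15), $c_{\rm LS}(\pi_t)\ge e^{-Cd}$. The objective gap is therefore at most $C\exp(-2e^{-Cd}t)$. For $c_2>C$ and $t\ge e^{c_2d}$, Pinsker's inequality gives $\|f_{p_t}-f_{p^*}\|_\infty\to0$. Theorem 1 finishes the proof of this part.

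**Part 4.** Let $s=1$ and $0<h<\Delta_0$. Let $q_-<0<q_+$ be the points nearest zero at which $\Phi_{r_0}=h$. By the definition of $\Delta_0$, $\Phi_{r_0}\ge0$ on $B=[q_-,q_+]$.

Fix $0<\eta<h/4$ and put $\Psi=\Phi_{r_0}-\eta|q|$. Define $G\in C^2(B)$ by
$$G(0)=0,\qquad G'(q)=e^{d\Psi(q)}\int_0^qe^{-d\Psi(v)}\mathrm dv .$$
Then $G\ge0$, and $G(q_\pm)\ge e^{(h-2\eta)d}$ for large $d$. For a small fixed $\delta$, we also have $G\le e^{\eta d}$ on $[-\delta,\delta]\subset B$.

Choose $0<a<c(\delta)$ and $0<c'<\min\{\eta,c(\delta)\}$, and start at time $e^{ad}$. As long as $p_t(q\notin B)\le e^{-c'd}$, inequality (19) holds with this $B$. So $\|\alpha(p_t)-\alpha^{r_0}\|_n=o(1)$. By (10), the generator $\mathcal L_t=\Delta_{\mathbb S}+\nabla V_t\cdot\nabla$ then satisfies, on $B$,
$$\mathcal L_tG=(1-q^2)\big(G''-d(\Phi_{r_0}'+o(1))G'\big)=(1-q^2)\big(1-d(\eta+o(1))|G'|\big)\le1.$$

Apply Dynkin's formula to the diffusion with marginals $p_t$. Over a further time at most $e^{(h-3\eta)d}$, and while the condition above holds, the probability of leaving $B$ is at most
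$$e^{-c(\delta)d}+\big(e^{\eta d}+e^{(h-3\eta)d}\big)e^{-(h-2\eta)d}<\tfrac12e^{-c'd}.$$
By continuity in $t$, the condition cannot fail during this period. Thus (19) holds up to time $e^{(h-3\eta)d}$. Letting $h\uparrow\Delta_0$ and $\eta\downarrow0$ extends part 1 to every $c_1<\Delta_0$. ∎
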